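\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1.5in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\htheta}{\hat\theta}
\newcommand{\htau}{\hat\tau}
\newcommand{\hgamma}{\hat\gamma}
\newcommand{\tgamma}{\tilde\gamma}
\newcommand{\hpsi}{\hat\psi}
\newcommand{\gs}{\gamma^{\star}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}

\title{Debiased Average Partial Effects: \\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

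\maketitle

\begin{abstract}
We give a short, self-contained proof of asymptotic linearity for the average partial effect
estimator of \citet{hw18}. Their theorem is false as stated, so we prove it under four additional
conditions, and show by example that none of the four can be omitted.
\end{abstract}

\paragraph{Introduction}
A common way to get confidence intervals from a regularized regression is to correct it with a
weighted sum of its residuals \citep{athey,javanmard,zhang}. \citet{hw18}, responding to \citet{wz},
bring this technique to average partial effects in single-index models. Their main theorem asserts
that the resulting estimator is asymptotically linear with $n$ observations and $p$ covariates when
$\log p = o(n)$.\footnote{We refer throughout to Theorem 1 of arXiv:1811.02547. We have not compared
it with the journal version.}

That theorem cannot be proved at its stated strength. It fails for logistic regression on
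$\lfloor n/4 \rfloor$ independent random signs, even when the pilot estimate is exactly right.

In this note, we prove a corrected version. For a monotone link and binary outcomes, the original
estimator has the expansion claimed for it if $p \log^2 p = o(n)$ and the pilot error obeys a fourth
moment bound. This restriction on $p$ is sharp up to the logarithms. Raising the penalty on the
weights gives the same expansion when $p$ is much larger than $n$. The proof replaces the theory of
minimax weights on which the original argument rests by one deterministic inequality, obtained by
completing a square.

The data are $n$ independent copies $(X_i, Y_i)$ of a pair $(X,Y) \in [-1,1]^p \times \RR$, with model
and estimand
\begin{equation}
\label{eq:model}
\E[Y \mid X] = \Psi(X^T\theta), \qquad \tau_j = \theta_j\, \E[\psi(X^T\theta)], \qquad \psi = \Psi'.
\end{equation}
The link $\Psi$ is fixed, and everything else may depend on $n$. We write $\Pn$ for the sample average,
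and $\norm{f}_n^2 = \Pn[f^2]$, whether $f$ is a function of the data or a vector in $\RR^n$.

\paragraph{Background: Balancing Weights and Riesz Representers}
The hard step in results of this kind is to show that weights chosen by convex optimization approach
the Riesz representer of the linearized estimand. \citet{hw18} do so by checking the six conditions of
a general theorem from the preprint of \citet{amle}, which is proved by duality and localized empirical
process bounds. Our counterexamples concern this application only, and not the general theorem.

The closest precedent for our argument is the slow-rate analysis of lasso and Dantzig estimates of the
Riesz representer by \citet{cns}, which also needs only an $\ell_1$ bound on its coefficients. Such
estimates are dual to balancing weights \citep[see][]{bruns}, and inequality \eqref{eq:key} below can be
read as a primal form of the slow-rate bound. The idea of comparing optimized weights with oracle
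weights appears in \citet{javanmard}, \citet{athey} and \citet{hw18}. It matters here that the
comparison can be made with arbitrary weights, because under the original penalty the representer itself
does not balance the sample well enough.

Two of the obstacles we meet have known relatives. Variance inflation when $p$ is proportional to $n$
is familiar from least squares, and \citet{yadlowsky} studies it for treatment effects. \citet{meza}
points out, in a treatment effect problem, that first-order balance leaves the curvature of the link
uncontrolled.

\paragraph{Asymptotic Linearity in Single-Index Models}
Fix a pilot estimate $\htheta$, put $\hpsi = \psi(X^T\htheta)$ and $\hpsi' = \psi'(X^T\htheta)$, and let
\[
\phi = \hpsi X, \qquad h = \htheta_j \hpsi' X + \hpsi e_j
\]
be the gradients of $\Psi(X^T\theta)$ and $\theta_j\psi(X^T\theta)$ at $\htheta$. For a penalty level
$\lambda \ge 1$, the estimator is
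\begin{equation}
\label{eq:est}
\begin{split}
\htau_j &= \Pn\big[\htheta_j \hpsi + \hgamma\,(Y - \Psi(X^T\htheta))\big], \\
\hgamma &= \argmin_{\gamma \in \RR^n} \Big\{ \frac{n}{\lambda} \norm{r(\gamma)}_\infty^2 + \norm{\gamma}_n^2 \Big\},
\qquad r(\gamma) = \Pn[h - \gamma\phi].
\end{split}
\end{equation}
The proposal of \citet{hw18} is the case $\lambda = 1$. Like them, we take $\Sigma = \E[\phi\phi^T]$ to be
invertible, and define the Riesz representer
\[
\gs = \phi^T g, \qquad g = \Sigma^{-1}\E[h], \qquad \text{so that} \quad \E[h - \gs\phi] = 0.
\]
We write $\norm{\gs}_\infty$ for the essential supremum of $\abs{\gs}$.

Good weights have small imbalance $r(\gamma)$ and are close to $\gs$. We measure both properties at once by
\[
D(\gamma)^2 = \frac{n}{\lambda}\norm{r(\gamma)}_\infty^2 + \norm{\gamma - \gs}_n^2 .
\]
Our main observation is that $\hgamma$, though computed without knowledge of $\gs$, nearly minimizes $D$.
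In every sample,
\begin{equation}
\label{eq:key}
D(\hgamma) \le D(\gamma) + 2\sqrt{\lambda/n}\,\norm{g}_1 \quad \text{for all } \gamma \in \RR^n.
\end{equation}
It is therefore enough to exhibit one good weight vector, and we may use the unknown distribution to
build it.

\begin{theo}
\label{theo:main}
Let \eqref{eq:model} hold with $\psi$, $\psi'$, $\psi''$ bounded, $\theta_j = O(1)$ and
$\norm{\gs}_\infty = O(1)$. Let $\htheta$ and $\lambda \ge 1$ be deterministic, and suppose that
$z = \theta - \htheta$ and $g$ satisfy
\begin{equation}
\label{eq:rates}
\norm{z}_1 = O(\lambda^{-1/2}), \qquad \E[(X^Tz)^2] = o(n^{-1/2}), \qquad \norm{g}_1 = o\big(\sqrt{n/\lambda}\big).
\end{equation}
Suppose also that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Psi$ is monotone;
\item $\Var[Y \mid X]$ is bounded by a constant;
\item $\E[(X^Tz)^4] = O(1/n)$;
\item either $p\log^2(2p) = o(n)$ or $\log(2p) = o(\lambda)$.
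\end{enumerate}
Then $\norm{\hgamma - \gs}_n = o_p(1)$, and
\begin{equation}
\label{eq:linear}
\begin{split}
&\htau_j - \tau_j = \Pn[\iota] + o_p(n^{-1/2}), \\
&\iota = \theta_j\psi(X^T\theta) - \tau_j + \gs\,(Y - \Psi(X^T\theta)).
\end{split}
\end{equation}
\end{theo}

The theorem of \citet{hw18} claims \eqref{eq:linear} for $\lambda = 1$ under the hypotheses that precede
(i)--(iv), together with
\begin{equation}
\label{eq:orig}
\log p = o(n), \qquad \norm{z}_1 = o(1), \qquad z_j\,\E[X^Tz] = o(n^{-1/2}).
\end{equation}
So for their estimator, our only change is to replace \eqref{eq:orig} by (i)--(iv). Conditions (i) and
(ii) are automatic in probit and logistic models. For binary outcomes $\iota$ is bounded, and
\eqref{eq:linear} implies that $\sqrt{n}(\htau_j - \tau_j)/\E[\iota^2]^{1/2}$ is asymptotically standard
normal whenever $\E[\iota^2]$ stays away from zero.

The second alternative in (iv) recovers the sparsity range that the original result was meant to cover.
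Suppose that the pilot attains the lasso rates for a $k$-sparse vector, in the form
$\norm{z}_1^2 = O(k^2\log(p)/n)$ and $\E[(X^Tz)^4]^{1/2} = O(k\log(p)/n)$. If $k = o(\sqrt{n}/\log p)$ and
$\norm{g}_1^2 = o(n/\log p)$, then \eqref{eq:rates}, (iii) and (iv) hold when $\lambda/\log p$ diverges
slowly enough. No beta-min condition is involved. We do not claim that the logarithmic factors in either
alternative are optimal.

\paragraph{Counterexamples}
The original proof has three faulty steps. It applies the finite class lemma of \citet{massart} with a
radius of order one, whereas the relevant radius is the Euclidean length of a vector of $n$ sample values.
This loses a factor $\sqrt{n}$ and yields $\norm{r(\gs)}_\infty = o_p(n^{-1/2})$, in conflict with the
central limit theorem. Later, in the Taylor remainder, it bounds a fourth moment of $X^Tz$ as if it were a
squared second moment, and it drops an absolute value from a cross term. Conditions (iv), (iii) and (i)
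address these three points, and (ii) supplies a missing bound on the noise. No other argument could
dispense with any of them.

\begin{prop}
\label{prop:counter}
Let $\lambda = 1$. For each of (i)--(iv), there is a sequence of models for which \eqref{eq:linear} fails,
although \eqref{eq:orig} and all other hypotheses of Theorem \ref{theo:main} hold. For (iv), we may take
the logistic link, $\htheta = \theta$, and any dimensions with $\liminf p/n > 0$ and $\log p = o(n)$.
In that example, $\sqrt{n}(\htau_j - \tau_j)/\E[\iota^2]^{1/2}$ is not asymptotically standard normal.
\end{prop}

\paragraph{Proof of Theorem \ref{theo:main}.}
Let $L = \log(2p)$, and let $C$ denote constants that do not depend on $n$. The one result we quote is
Nemirovski's inequality \citep[see][]{dumbgen}, in the form given by symmetrization and the finite class
lemma: for independent random vectors $Z_i \in \RR^p$,
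\begin{equation}
\label{eq:max}
\E\Big\lVert \sum\nolimits_i (Z_i - \E Z_i) \Big\rVert_\infty \le \Big( 8L \sum\nolimits_i \E\norm{Z_i}_\infty^2 \Big)^{1/2}.
\end{equation}

Changing the signs of $\Psi$ and $Y$ if necessary, we assume $\psi \ge 0$. Then
$0 \le \psi(x + y) \le \psi(x) + y\psi'(x) + Cy^2$ for all $y$, and taking the discriminant gives
$(\psi')^2 \le C\psi$, an inequality of \citet{glaeser}. Put $a = \htheta_j\hpsi' - \gs\hpsi$ and
$m = \E[\hpsi]$, which is positive because $\Sigma$ is invertible. Since $\htheta_j = O(1)$,
\begin{equation}
\label{eq:a}
h - \gs\phi = aX + \hpsi e_j, \qquad \E[aX] = -m e_j, \qquad a^2 + (\hpsi')^2 \le C\hpsi.
\end{equation}

\medskip\noindent\emph{The error is controlled by $D(\hgamma)$.}
Let $\Delta = X^Tz$ and $\varepsilon = Y - \Psi(X^T\theta)$. By Taylor's theorem,
\begin{align*}
\Psi(X^T\theta) - \Psi(X^T\htheta) &= \phi^Tz + O(\Delta^2), \\
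\theta_j\psi(X^T\theta) - \htheta_j\hpsi &= h^Tz + z_j\hpsi'\Delta + O(\Delta^2),
\end{align*}
and therefore
\begin{equation}
\label{eq:expand}
\begin{split}
\htau_j - \tau_j - \Pn[\iota] = {}& \Pn[(\hgamma - \gs)\varepsilon] - z^Tr(\hgamma) - z_j\Pn[\hpsi'\Delta] \\
&+ O\big(\Pn[(1 + \abs{\hgamma - \gs})\Delta^2]\big).
\end{split}
\end{equation}
Given the covariates, the first term has mean zero and variance at most $CD(\hgamma)^2/n$, by (ii). The
second is at most $\norm{z}_1\sqrt{\lambda/n}\,D(\hgamma) \le Cn^{-1/2}D(\hgamma)$ in absolute value. For
the third, \eqref{eq:a} gives $z_j = -\E[a\Delta]/m$, so by Cauchy--Schwarz
\[
\abs{z_j}\,\E\abs{\hpsi'\Delta} \le m^{-1}\big(\E[a^2]\,\E[(\hpsi')^2]\big)^{1/2}\,\E[\Delta^2]
\le C\,\E[\Delta^2] = o(n^{-1/2}).
\]
The average in the fourth is at most $\Pn[\Delta^2] + D(\hgamma)\,\Pn[\Delta^4]^{1/2}$. Markov's inequality
and (iii) now give
\begin{equation}
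\label{eq:reduce}
\sqrt{n}\,\abs{\htau_j - \tau_j - \Pn[\iota]} \le O_p(1)\,D(\hgamma) + o_p(1).
\end{equation}

\medskip\noindent\emph{The weights nearly minimize $D$.}
Because $\gs = \phi^Tg$, we have $\Pn[\gamma\gs] = g^T\Pn[h] - g^Tr(\gamma)$. Up to a term free of $\gamma$,
the objective in \eqref{eq:est} is thus $D(\gamma)^2 - 2g^Tr(\gamma)$. With
$\nu = \sqrt{\lambda/n}\,\norm{g}_1$, H\"older's inequality gives $\abs{g^Tr(\gamma)} \le \nu D(\gamma)$.
Hence, for every $\gamma$,
\[
D(\hgamma)^2 - 2\nu D(\hgamma) \le D(\gamma)^2 + 2\nu D(\gamma).
\]
Adding $\nu^2$ and taking square roots proves \eqref{eq:key}. As $\nu \to 0$, it remains to find weights
with $D = o_p(1)$.

\medskip\noindent\emph{Good weights exist.}
By \eqref{eq:max}, $D(\gs) = O_p(\sqrt{L/\lambda})$. This finishes the proof when $L = o(\lambda)$.

Suppose instead that $pL^2 = o(n)$, and put $s = \sqrt{p/n}$, so that $sL \to 0$. We perturb $\gs$ to cancel
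its imbalance. Let $\alpha = a/(\hpsi + s)$. Then $aX = \alpha\phi + s\alpha X$, and \eqref{eq:a} gives
$\alpha^2 \le C/s$ and
\[
r(\gs) = \Pn[u] + (\Pn - \E)[s\alpha X] + \xi e_j, \qquad u = \alpha\phi - \E[\alpha\phi], \quad \xi = \Pn[\hpsi] - m.
\]
As in cross-fitting \citep{dml}, split the sample into halves, of sizes $\lfloor n/2 \rfloor$ and
$\lceil n/2 \rceil$, and let each half correct the other. For $i$ in a half $H$, set
\[
\tgamma_i = \gs_i + \delta_i - t\alpha_i, \qquad
\delta_i = \frac{1}{\abs{H}}\,\phi_i^T\Sigma^{-1}\sum_{l \notin H} u_l, \qquad
t = \frac{\xi}{m + \sqrt{s}}.
\]
Using independence, $\E[\phi^T\Sigma^{-1}\phi] = p$ and $\E[\hpsi^2] \le Cm$, we find
\[
\E[\delta_i^2] \le \frac{C}{n}\,\E[u^T\Sigma^{-1}u] \le \frac{Cp}{ns} = Cs, \qquad
\E[t^2] \le \frac{Cm}{n(m + \sqrt{s})^2} \le \frac{C}{n\sqrt{s}}.
\]
So $\E\norm{\tgamma - \gs}_n^2 \le Cs + C/(ns^{3/2})$, which tends to zero because $s \ge n^{-1/2}$. The new
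imbalance is
\[
r(\tgamma) = \Pn[u - \delta\phi] + (\Pn - \E)[s\alpha X] + t\,\big( \sqrt{s}\,e_j + (\Pn - \E)[aX] - \Pn[s\alpha X] \big).
\]
Given the observations outside $H$, the vectors $\delta_i\phi_i$ for $i \in H$ are independent, and their
sum has mean $\sum_{l \notin H} u_l$. Applying \eqref{eq:max} conditionally to each half shows that the
first term is $O_p(\sqrt{sL/n})$ in sup norm. So is the second, since
$\norm{s\alpha X}_\infty \le C\sqrt{s}$. The third is
$\abs{t}\,O_p(\sqrt{s} + \sqrt{L/n}) = O_p(s^{1/4}n^{-1/2})$, since $L/n \le s^2$. All three are
$o_p(n^{-1/2})$, and so $D(\tgamma) = o_p(1)$. \qed

\medskip
The proof has two by-products. First, for $\lambda = 1$ and without (iv), the bounds \eqref{eq:key} at
$\gamma = \gs$ and \eqref{eq:reduce} still give $\htau_j - \tau_j = O_p(\sqrt{L/n})$. Second, when
$L = o(\lambda)$ we can drop (iii) by capping the weights, a device used by \citet{athey} and \citet{gu}.
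If we minimize in \eqref{eq:est} over $\norm{\gamma}_\infty \le B$ for a constant
$B \ge \norm{\gs}_\infty$, then \eqref{eq:key} still holds at $\gamma = \gs$, and the last term of
\eqref{eq:expand} is $O(\Pn[\Delta^2])$.

\paragraph{Proof of Proposition \ref{prop:counter}.}
We take $j = 1$ and $n$ large. We write $X^{(l)}$ for the $l$-th coordinate of $X$, and $U, V, W$ for
independent uniform signs. Outcomes are binary except in the last example. When $\htheta = 0$ and
$c = \psi(0)$, we have $g = c^{-1}\E[XX^T]^{-1}e_1$, and $\hgamma$ minimizes
\begin{equation}
\label{eq:J}
nc^2J(\gamma)^2 + \norm{\gamma}_n^2, \qquad J(\gamma) = \norm{e_1 - \Pn[\gamma X]}_\infty.
\end{equation}

\medskip\noindent\emph{Without (iv).}
Take the logistic link and $\theta = \htheta = 0$, so that $c = 1/4$. Choose $k \le p$ with
$k/n \to \kappa \in (0, 1/4]$. Let the coordinates of $X$ be independent, with the first $k$ uniform on
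$\{\pm 1\}$ and any others uniform on $\{\pm n^{-1/2}\}$. Then $z = 0$, $g = 4e_1$ and $\gs = X^{(1)}$, so
all hypotheses but (iv) hold.

Let $\bar X$ consist of the first $k$ coordinates, and let $G = \Pn[\bar X\bar X^T]$. For an $n \times k$
design with i.i.d.\ entries of mean zero, variance one and finite fourth moment, and
$k/n \to \kappa \in (0,1)$, \citet{baiyin} show that the extreme eigenvalues of $G$ converge to
$(1 \pm \sqrt{\kappa})^2$. With probability tending to one, then, the spectrum of $G$ lies in $[1/5, 3]$.
On this event the least squares weights $\gamma = \bar X^TG^{-1}e_1$ balance the first $k$ coordinates
exactly and have $\norm{\gamma}_n^2 \le 5$, whence $J(\gamma)^2 \le 5/n$ by Cauchy--Schwarz. The minimum of
\eqref{eq:J} is therefore at most $6$, so
\[
\norm{\hgamma}_n^2 \le 6, \qquad J(\hgamma) \le 10/\sqrt{n}.
\]
The variables $N_l = \sqrt{n}\,\Pn[\gs X^{(l)}]$, for $2 \le l \le k$, are i.i.d.\ normalized sums of $n$
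independent signs. Whenever $\abs{N_l} \ge 11$, we must have
$\abs{\Pn[(\hgamma - \gs)X^{(l)}]} \ge n^{-1/2}$. It follows that
\[
3\norm{\hgamma - \gs}_n^2 \ge \norm{\Pn[(\hgamma - \gs)\bar X]}_2^2
\ge \frac{\#\{l : \abs{N_l} \ge 11\}}{n} = 6\omega + o_p(1),
\]
where $6\omega = \kappa\Pr(\abs{\mathcal{N}(0,1)} \ge 11) > 0$. Also,
\[
\norm{\hgamma}_n^2 = \norm{\hgamma - \gs}_n^2 + 2\Pn[\hgamma X^{(1)}] - 1 \ge 1 + \norm{\hgamma - \gs}_n^2 - 2J(\hgamma).
\]
So the event $A = \{1 + \omega \le \norm{\hgamma}_n^2 \le 6\}$ has probability tending to one.

Here $\tau_1 = 0$ and $\E[\iota^2] = 1/4$, and the standardized estimator is
$T = \sqrt{n}\,\Pn[\hgamma(2Y - 1)]$. Given the covariates, it has second moment $\norm{\hgamma}_n^2$ and
fourth moment at most $3\norm{\hgamma}_n^4$. Thus $T^2 1_A$ is uniformly integrable, with
$\liminf \E[T^2 1_A] \ge 1 + \omega$. This rules out a standard normal limit for $T$, which
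\eqref{eq:linear} would imply.

\medskip\noindent\emph{Without (iii).}
Take $\Psi(x) = 1/(1 + e^{-1-x})$, so that $0 < c < 1$ and $\psi'(0) \ne 0$. Let $R$ be an independent
Bernoulli variable with mean $n^{-1/2}$. With $\eta = n^{-9/20}$ and $b = n^{-1/20}$, set
\[
X = \big( (U + V)/2, \ \eta V, \ \eta(2V + n^{1/4}R), \ RW \big), \qquad \htheta = 0, \qquad \theta = be_4.
\]
Then $cg = (4, -2/\eta, 0, 0)$, $\gs = 2U$, $z_1 = 0$ and $\E[(X^Tz)^2] = b^2n^{-1/2}$, so all hypotheses but
(iii) hold. Our proof that $D(\hgamma) = o_p(1)$ did not use (iii). Hence
$\norm{\hgamma - 2U}_n = o_p(1)$ and $J(\hgamma) = o_p(n^{-1/2})$.

The subgradient condition for \eqref{eq:J} gives $\hgamma = X^T\beta$, where
$\norm{\beta}_1 \le nc^2J(\hgamma)$ and $\beta_l \ne 0$ only if coordinate $l$ attains the maximum in
$J(\hgamma)$. The variables $U$, $V$, $n^{1/4}R$, $n^{1/4}RW$ are orthonormal, and by Chebyshev's inequality
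their sample Gram matrix tends to the identity. So the coefficients of $\hgamma - 2U$ in this basis tend to
zero in probability. The first three are
\[
\beta_1/2 - 2, \qquad \beta_1/2 + \eta\beta_2 + 2\eta\beta_3, \qquad \eta\beta_3,
\]
and thus $\eta\beta_2 \to -2$. With probability tending to one, then,
$\abs{\Pn[\hgamma X^{(2)}]} = J(\hgamma) \ge 1/(n\eta)$. Since $\eta n^{1/4}R = X^{(3)} - 2X^{(2)}$, this forces
\[
\abs{\Pn[\hgamma R]} \ge \frac{2J(\hgamma) - J(\hgamma)}{\eta n^{1/4}} \ge n^{-7/20}.
\]
Finally, $\Psi(X^T\theta) - \Psi(0) = b_1X^{(4)} + b_2R$ with $b_1 = O(b)$ and $b_2 \sim \psi'(0)b^2/2$, so
\[
\htau_1 - \tau_1 - \Pn[\iota] = \Pn[(\hgamma - \gs)\varepsilon] + b_1\Pn[\hgamma X^{(4)}] + b_2\Pn[\hgamma R].
\]
The first two terms are $o_p(n^{-1/2})$, while the last has order at least $n^{-9/20}$.

\medskip\noindent\emph{Without (i).}
Take $\Psi(x) = (1 + \sin x)/2$, $\htheta = (0, \pi/2)$ and $\theta = (b, \pi/2)$, again with
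$b = n^{-1/20}$. Let $X = (n^{-1/4}U, U)$, except on an independent event of probability $n^{-2}$, where
$X = (U, V/2)$. Off that event $\phi = h = 0$, and on it $\hpsi = \psi(\pi/4)$, so $g = e_1/\psi(\pi/4)$.
Moreover $\E[X] = 0$ and $\E[(X^Tz)^4] \le 2b^4/n$, so all hypotheses but (i) hold. With probability tending
to one, no observation is exceptional. In that case $\hgamma = 0$ and $\htau_1 = 0$, whereas
$\tau_1 + \Pn[\iota] = -b\sin(bn^{-1/4})/2$ has order $n^{-7/20}$.

\medskip\noindent\emph{Without (ii).}
Take $p = 1$, $\Psi(x) = x$, $\theta = \htheta = 0$, $X = U$ and $Y = nV$. Then $\gs = U$ and
$\hgamma = nU/(n+1)$. The remainder in \eqref{eq:linear} equals $-n\Pn[UV]/(n+1)$, which is not
$o_p(n^{-1/2})$. \qed

\end{document}
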